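# LOWER BOUNDS FOR THE LINEAR COMPLEMENTARITY PROBLEM WITH MATRICES OF EXACT ORDER $k$

Claude

*Autonomous unpublished manuscript*

A matrix of order $n$ has exact order $k$ when its principal minors of orders $1,\dots,n-k$ share one strict sign and the larger ones have the opposite sign. We show that deciding whether LCP$(q,A)$ has a solution is NP-hard for such matrices when $k$ is part of the input, and W[1]-hard with parameter $k$. This holds for either sign and for symmetric $A$. Solvability can be decided in time $(n+1)^k$ times a polynomial in the input size, and under the exponential time hypothesis no exponent $o(k)$ is possible. Without any hypothesis, for each fixed odd $k\ge7$ we construct matrices for which the solvable right-hand sides can be written as a union of convex sets only by using $\Omega(n^{(k-5)/2})$ of them. For $P$-matrices of exact order $k<n$ in the first or second category, solvability is decidable in polynomial time.

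*Key words.* Linear complementarity problem; exact order matrices; degree; NP-hardness; parameterized complexity.

## 0. Notation

Vectors are columns, the superscript $t$ means transposition, and inequalities are read entrywise. We put $[n]=\{1,\dots,n\}$ and $\bar J=[n]\setminus J$. The submatrix of $A$ with rows $J$ and columns $K$ is $A_{JK}$, and a dot stands for all rows or all columns. The empty determinant is $1$, and $\alpha^+=\max(\alpha,0)$. The *size* of rational data is the length of their binary encoding. Each occurrence of $\operatorname{poly}(L)$ denotes a polynomial in $L$ that does not depend on the data.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $w,z$ with
$$w-Az=q,\qquad w\ge0,\quad z\ge0,\qquad w^tz=0. \tag{1.1}$$
It is *feasible* if the conditions other than $w^tz=0$ can be met. We write $m(q)$ for the number of solutions and $D(A)$ for the set of $q$ with $m(q)>0$. If $D(A)=R^n$, then $A$ is a $Q$-matrix.

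Mohan, Parthasarathy and Sridhar (1994) introduced the following hierarchy.

**DEFINITION 1.1.** Let $1\le k\le n$. We call $A$ a *$P$-matrix of exact order $k$* if $\det A_{JJ}>0$ for $1\le|J|\le n-k$ and $\det A_{JJ}<0$ for $|J|>n-k$. Reversing both inequalities defines an *$N$-matrix of exact order $k$*.

Apart from matrices of small order, they described $m(q)$ for exact order 1 and characterized the $Q$-matrices of exact order 2. They also gave algorithms for several subclasses. One of these handles matrices of exact order 2 of the second category in at most $n$ steps, through an inverse with nonpositive off-diagonal entries. They left general $k$ open. Sridhar (1996) then proved that for $n\ge k+3$ a matrix of exact order $k$ is a $Q$-matrix exactly when its degree is $\pm1$. His theorem says when every $q$ is solvable. It does not say which $q$ are solvable in the remaining cases.

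We show that no simple answer to this last question exists. Take $d$ lists of $N$ nonnegative integers, and let $\sigma(b)$ count the ways of choosing one entry from each list with sum $b$. In polynomial time we construct a symmetric matrix of order $3dN+11$ and exact order $2d+5$, of either type, and vectors $q^0,q^1$ such that
$$m(q^0+bq^1)=2\sigma(b)$$
for every integer $b$ from $0$ to a prescribed bound. All the lower bounds in the abstract follow from this identity. Throughout, the exact order is a promise about the input, which an algorithm need not check.

We know of no earlier hardness result for this class. The general problem is NP-complete (Chung 1989). It remains so for matrices with nonnegative principal minors (Kojima, Megiddo, Noma and Yoshise 1991), where vanishing minors are essential.

Our symmetric $P$-matrices of exact order $k$ have one negative eigenvalue, so results on quadratic programming are also relevant. Pardalos and Vavasis (1991) proved that global minimization is NP-hard with one negative eigenvalue. Their result concerns the optimal value, whereas (1.1) asks whether a stationary point exists. Ahmadi and Zhang (2022) proved that deciding the existence of a local minimizer is NP-hard, with no bound on the number of negative eigenvalues. Corollary B.1 of the preprint arXiv:2612.28880 shows that finding a local minimizer on a box is NP-hard with two negative eigenvalues. Our construction shows that on the orthant, existence is NP-hard with one.

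Section 2 collects the tools. In §3 we convert certain quadratic programs into complementarity problems of exact order. Section 4 builds the programs and derives the lower bounds. Section 5 gives the upper bound and treats the first two categories.

## 2. Preliminaries

If $A$ is nonsingular, Jacobi's identity gives
$$\det (A^{-1})_{JJ}=\det A_{\bar J\bar J}/\det A. \tag{2.1}$$
Moreover, $(w,z)$ solves LCP$(q,A)$ if and only if $(z,w)$ solves LCP$(-A^{-1}q,A^{-1})$.

Suppose that no principal minor of $A$ vanishes. The complementary cone $C_J$ is generated by the columns $-A_{\cdot j}$, $j\in J$, and $I_{\cdot j}$, $j\notin J$. These cones are closed and full dimensional, and their union is $D(A)$. A vector is *nondegenerate* if it lies on the boundary of none of them.

**THEOREM 2.1** (see Cottle, Pang and Stone 1992, Chapter 6). *The integer*
$$\deg A=\sum_{J:\,q\in C_J}\operatorname{sgn}\det A_{JJ}$$
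*is the same for all nondegenerate $q$. If it is nonzero, $A$ is a $Q$-matrix.*

**LEMMA 2.1** (Saigal 1972). *Let $j\notin K$ and $J=K\cup\{j\}$. If $\det A_{KK}$ and $\det A_{JJ}$ have the same sign, then $C_K$ and $C_J$ lie on opposite sides of their common facet.*

We use the following standard estimates; see Schrijver (1986) for the first. The second is Cauchy's root bound.

**LEMMA 2.2.** *For rational data of size $L$, determinants, inverses and finite optimal values of linear programs have size at most $\operatorname{poly}(L)$. A nonzero root of a nonzero rational polynomial of size $L$ has modulus at least $2^{-\operatorname{poly}(L)}$.*

For $W\in R^{r\times n}$, consider the program
$$\text{minimize }\ c^tz-(a^tz)^2\quad\text{over }X=\{z\ge0: Wz=p\}. \tag{2.2}$$
A point $z$ is *stationary* if there are $w,y$ with
$$w=c-2aa^tz+W^ty,\qquad Wz=p,\qquad w,z\ge0,\qquad w^tz=0. \tag{2.3}$$
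Let LP$(\theta)$ be the problem of minimizing $(c-2\theta a)^tz$ over $X$. By duality, $z$ is stationary exactly when it is optimal for LP$(a^tz)$.

A stationary point with support $J$ is *regular* if
$$\begin{bmatrix}-2a_Ja_J^t&W_{\cdot J}^t\\ W_{\cdot J}&0\end{bmatrix} \tag{2.4}$$
is nonsingular and $w+z>0$. The first condition makes $w$ and $y$ unique.

**LEMMA 2.3.** *Let $z$ be stationary with support $J$, and let $\Phi$ be the optimal face of LP$(a^tz)$. Suppose that $z$ is in the relative interior of $\Phi$, that $a^t$ is injective on $\Phi$, and that $|J|=r+\dim\Phi$. Then $z$ is regular.*

**PROOF.** The direction space of $\Phi$ is $\ker W_{\cdot J}$, so $W_{\cdot J}$ has rank $r$. Let $(x,y)$ be in the kernel of (2.4). Multiplying the first block equation by $x^t$ gives $a_J^tx=0$. Hence $x=0$ by injectivity, and then $y=0$. Finally, LP$(a^tz)$ has a strictly complementary optimal pair (Schrijver 1986). Its primal part vanishes outside $J$, so $w_{\bar J}>0$. □

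## 3. From quadratic programs to matrices of exact order

**DEFINITION 3.1.** A rational program (2.2) is *admissible* if:

(i) $W$ has rank $r\ge1$, and $n\ge r+2$;

(ii) $W\rho=0$ for some $\rho>0$;

(iii) $a^tz>0$ for every nonzero $z\ge0$ with $Wz=0$;

(iv) every stationary point is regular.

Conditions (ii) and (iii) prevent a small perturbation from creating solutions far from the origin.

**LEMMA 3.1.** *There is $\delta=2^{-\operatorname{poly}(L)}$ with the following property. Let (2.2) be admissible and of size at most $L$. Suppose that $\epsilon$ and all entries of $\tilde W-W$ and $H+2aa^t$ have modulus at most $\delta$. Then*
$$w=c+Hz+\tilde W^ty,\qquad \tilde Wz-\epsilon y=p,\qquad w,z\ge0,\qquad w^tz=0 \tag{3.1}$$
*has one solution for each stationary point of (2.2), and no others. Each solution has $w+z>0$, and its $z$ has the support of the corresponding stationary point.*

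**PROOF.** For $J\subseteq[n]$, let $S_J$ be the linear system obtained from (2.3) by replacing $w^tz=0$ with $w_J=0$, $z_{\bar J}=0$. Define $\tilde S_J$ from (3.1) in the same way. All bounds below are uniform in $J$.

Suppose first that $S_J$ has a solution. By regularity, $z_J>0$ and $w_{\bar J}>0$, and the equations for $(z_J,w_{\bar J},y)$ form a nonsingular square system. By Lemma 2.2, the entries of its inverse and of its solution are at most $2^{\operatorname{poly}(L)}$ in modulus. The entries of $z_J$ and $w_{\bar J}$ are at least $2^{-\operatorname{poly}(L)}$. For a suitable $\delta$, therefore, $\tilde S_J$ has exactly one solution, again with $z_J>0$ and $w_{\bar J}>0$.

Suppose next that $S_J$ has no solution. Replace $c,p$ by $\tau c,\tau p$, where $\tau\ge0$ is a new variable. We claim that this homogeneous system has only the zero solution. A solution with $\tau>0$ would scale to a solution of $S_J$. If $\tau=0$, then $Wz=0$ and
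$$0\le\rho^tw=-2(a^t\rho)(a^tz).$$
Condition (iii) forces $z=0$. Then $w=0$ because $\rho>0$, and $y=0$ by (i). This proves the claim.

Consider the vectors $(w,z,y,\tau)$ of maximum norm one that obey the sign and zero restrictions. They form a finite union of polytopes, obtained by fixing one coordinate at $\pm1$. On each nonempty polytope, the least maximum norm of the residual of the equations is the positive optimal value of a linear program. It is thus at least $2^{-\operatorname{poly}(L)}$. A solution of $\tilde S_J$, extended by $\tau=1$ and normalized, would have residual at most $(n+r)\delta$. For a suitable $\delta$ there is no such solution. □

**THEOREM 3.1.** *Let (2.2) be admissible and of size at most $L$. From $W$, $a$ and $L$ alone, one can compute in time $\operatorname{poly}(L)$ a symmetric rational matrix $A$ of order $n$ and a linear map $(c,p)\mapsto q$ such that $m(q)$ is the number of stationary points. The matrix may be required to be any one of the following:*

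(a) *a $P$-matrix of exact order $r+1$;*

(b) *an $N$-matrix of exact order $r+1$;*

(c) *a $P$-matrix of exact order $n-r$.*

**PROOF.** Let $V$ be the $(r+1)\times n$ matrix with $V_{li}=i^{\,l-1}$, and put
$$U=\begin{bmatrix}\tilde W\\ \tilde a^t\end{bmatrix}=\begin{bmatrix}W\\ a^t\end{bmatrix}+\eta V.$$
Every maximal minor of $\tilde W$ or $U$ is a polynomial in $\eta$ of size $\operatorname{poly}(L)$. Its leading coefficient is a nonzero Vandermonde determinant. By Lemma 2.2, one choice $\eta=2^{-\operatorname{poly}(L)}$ makes all these minors nonzero. We also take $\eta$ small enough that the entries of $\tilde W-W$ and $2\tilde a\tilde a^t-2aa^t$ have modulus at most $\delta/2$.

Any $r+1$ columns of $U$ are independent and $n\ge r+2$. Hence no coordinate vanishes identically on $\ker U$. If $\zeta^1,\zeta^2,\dots$ is an integer basis of this kernel, then $\zeta=\sum_i s^i\zeta^i$ has no zero entry for some integer $1\le s\le n^2+1$. Set
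$$B=I\ \text{ in cases (a), (c)},\qquad B=I-\frac{\zeta\zeta^t}{\zeta^t\zeta-\frac12}\ \text{ in case (b)}.$$
In each case $\|B\|_2\le1$, and every proper principal submatrix of $B$ is positive definite. In case (b), $B\zeta$ is a negative multiple of $\zeta$.

For $0<\epsilon\le\delta/2$ define
$$M=\epsilon^{-1}\tilde W^t\tilde W-2\tilde a\tilde a^t+\epsilon B,\qquad \tilde q=c-\epsilon^{-1}\tilde W^tp.$$
Eliminating $y$ from (3.1), with $H=-2\tilde a\tilde a^t+\epsilon B$, gives LCP$(\tilde q,M)$. By Lemma 3.1 it has the required number of solutions.

By Lemma 2.2, one choice $\epsilon=2^{-\operatorname{poly}(L)}$ also satisfies
$$2\epsilon\|\tilde a\|_2^2\,\|(\tilde W_{\cdot J})^{-1}\|_2^2<1\quad(|J|=r),\qquad \epsilon\|(U_{\cdot J})^{-1}\|_2^2<1\quad(|J|=r+1).$$
The first inequality makes $M_{JJ}$ positive definite for $|J|=r$, and hence for $|J|\le r$. For $|J|=r+1$, let $x$ be supported on $J$ with $\tilde Wx=0$ and $\tilde a^tx=1$. The second inequality gives
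$$x^tMx\le-2+\epsilon\|x\|_2^2<0.$$
So $M_{JJ}$ has a negative eigenvalue whenever $|J|>r$.

If $B_{JJ}$ is positive definite, then $M_{JJ}$ is a positive definite matrix minus a matrix of rank one. It then has at most one nonpositive eigenvalue. Thus $\det M_{JJ}<0$ for all $|J|>r$, except possibly for $J=[n]$ in case (b).

To settle that exception, compare the matrices $M$ for the two choices of $B$. They agree on the invariant subspace $\zeta^\perp$. On $\zeta$, one has eigenvalue $\epsilon$ and the other has a negative eigenvalue. Hence $\det M>0$ in case (b).

For (c), take $A=M$ and $q=\tilde q$. For (a) and (b), take $A=M^{-1}$ and $q=-M^{-1}\tilde q$. The required signs follow from (2.1). □

## 4. The lower bounds

Fix $d,N\ge1$, nonnegative integers $b_{j\nu}$ for $j\in[d]$, $\nu\in[N]$, and an integer $\bar b\ge0$. Put
$$\sigma(b)=\#\{(\nu_1,\dots,\nu_d)\in[N]^d: b_{1\nu_1}+\dots+b_{d\nu_d}=b\}.$$
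We build a path that visits every tuple. Along it the objective will decrease, except for a small rise at each tuple with sum $b$.

The path lies on a polytope whose projection approximates a parabola. This part adapts the deformed products of Amenta and Ziegler (1999), the folding of Ben-Tal and Nemirovski (2001), and especially the parabola construction of Bach, Disser, Huiberts and Mosis (2025). We need a version with few equations and a quantitative estimate, so we give the proof.

Let
$$\ell_j=6(3N-1)^{d+1-j}\quad(1\le j\le d+1),\qquad \ell=\ell_1,\qquad T=\{0,1,3,5,6\}.$$
For $j\le d$, block $j$ consists of variables $z_{ji}$, $0\le i\le3N-1$. Block $d+1$ consists of variables $z_{d+1,i}$, $i\in T$. Define linear functions
$$x_j=\ell_{j+1}\sum_i i\,z_{ji}\quad(j\le d),\qquad x_{d+1}=\sum_{i\in T}i\,z_{d+1,i},$$
$$C(z)=\sum_{j\le d}\ell_{j+1}^2\Big(\sum_i i^2z_{ji}-\sum_{i\text{ odd}}z_{ji}\Big)+\sum_{i\in T}i^2z_{d+1,i}.$$
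Let $P_0$ be the polytope given by $z\ge0$ and
$$\sum_i z_{ji}=1\quad(j\le d+1),\qquad x_{j+1}=\ell_{j+1}\sum_{i\text{ odd}}z_{ji}\quad(j\le d). \tag{4.1}$$

For each $s\in[0,\ell]$ there is a unique $z(s)\in P_0$ with $x_1=s$ in which every block is supported within a pair of consecutive indices. In the last block, consecutive means consecutive in $T$. Indeed, $x_j$ determines block $j$. If $j\le d$ and this block uses the pair $\{i,i+1\}$, then
$$x_{j+1}=\begin{cases}x_j-i\ell_{j+1},& i\text{ even},\\ (i+1)\ell_{j+1}-x_j,& i\text{ odd}.\end{cases} \tag{4.2}$$
In particular, $x_j\equiv\pm s\pmod 6$ for all $j$.

Call an interval between consecutive multiples of $6$ a *period*. Each branch of (4.2) maps bijectively onto $[0,\ell_{j+1}]$. Therefore every choice of one consecutive pair in each of the first $d$ blocks occurs on exactly one period.

The integers congruent to $0,1,3,5$ modulo $6$ are the *breakpoints*. They cut $[0,\ell]$ into *short edges* of length $1$ and *long edges* of length $2$. Since $T=6-T$, the map $z(s)$ is affine on each edge, and
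$$\|z(s)-z(\bar s)\|_1\le2(d+1)|s-\bar s|. \tag{4.3}$$

**LEMMA 4.1.** *Let $[s',s'']$ be an edge, and let $\chi$ be the affine function $\chi(s)=s^2+(s-s')(s''-s)$. If $z\in P_0$ and $s=x_1(z)\in[s',s'']$, then $C(z(s))=\chi(s)$ and*
$$\|z-z(s)\|_1\le4(d+1)\ell\,\big(C(z)-\chi(s)\big).$$

**PROOF.** Choose an element of $T$, and for each $j\le d$ choose an even index $\alpha_j$ and an odd index $\alpha'_j$. Put all the weight of the last block on the chosen element. For $j=d,\dots,1$, put weight $x_{j+1}/\ell_{j+1}$ on $\alpha'_j$ and the remainder on $\alpha_j$. Call the resulting point of $P_0$ a *generator*. Its values $x_j=\ell_{j+1}\alpha_j+(\alpha'_j-\alpha_j)x_{j+1}$ are integers.

Every $z\in P_0$ is a convex combination of generators. To see this, make all the choices independently at random. Use the last block of $z$ as the distribution on $T$. Use the normalized even and odd parts of block $j$ for $\alpha_j$ and $\alpha'_j$, with an arbitrary distribution if a part is zero. By (4.1) and downward induction on $j$, the expected generator is $z$.

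At a generator, block $j\le d$ contributes $x_j^2-x_{j+1}^2+\Delta_j$ to $C$, where
$$\Delta_j=x_{j+1}(\ell_{j+1}-x_{j+1})\big((\alpha'_j-\alpha_j)^2-1\big).$$
The last block contributes $x_{d+1}^2$. Hence
$$C-\chi(x_1)=(x_1-s')(x_1-s'')+\sum_j\Delta_j. \tag{4.4}$$
The generators with all $\Delta_j=0$ are precisely the points $z(s)$ at breakpoints. For these, (4.4) is zero at $s',s''$ and at least $1$ elsewhere. For any other generator, some $\Delta_j\ge8$, while the first term of (4.4) is at least $-1$. Thus the affine function $C-\chi(x_1)$ vanishes at $z(s'),z(s'')$ and is at least $1$ at every other generator. In particular, $C(z(s))=\chi(s)$ on the edge.

We can now write $z=(1-\kappa)z(\bar s)+\kappa z'$, with $\bar s\in[s',s'']$, $z'\in P_0$ and $0\le\kappa\le\min\{1,C(z)-\chi(s)\}$. Then
$$\|z-z(\bar s)\|_1\le2(d+1)\kappa,\qquad |s-\bar s|\le\kappa\ell.$$
The estimate follows from (4.3). □

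We next insert the lists. Put
$$\Lambda=(\bar b+1)\ell+\max_{j,\nu}b_{j\nu},\qquad \mu=\frac1{64(d+1)\ell\Lambda},\qquad \gamma=2+\frac\mu4.$$
Give the variables of block $j\le d$ the labels
$$\lambda_{j,3\nu-3}=\lambda_{j,3\nu-2}=b_{j\nu},\qquad \lambda_{j,3\nu-1}=\Lambda\qquad(\nu\in[N]).$$
For real $b\in[0,\bar b]$, define on $P_0$
$$u=\sum_{j\le d}\sum_i\lambda_{ji}z_{ji}-b,\qquad \beta=1+z_{d+1,3},\qquad G=(\beta-3u)^++(-\beta-3u)^+.$$
Since $1\le\beta\le2$,
$$G=0\ \text{ if }u\ge1,\qquad G=\beta\ \text{ if }u=0,\qquad G=-6u\ \text{ if }u\le-1. \tag{4.5}$$
Also $|u|\le d\Lambda$, and $G$ is $8\Lambda$-Lipschitz for $\|\cdot\|_1$.

Add five nonnegative variables and three equations:
$$g_1-f_1=\beta-3u,\qquad g_2-f_2=-\beta-3u,\qquad g_1+g_2+f_1+f_2+f_3=6d\Lambda+5. \tag{4.6}$$
With $z$ now including these variables, we obtain a polytope
$$P(b)=\{z\ge0:W_1z=p(b)\}$$
with $r=2d+4$ equations. The matrix $W_1$ does not depend on $b$, and $p(b)$ is affine in $b$. Every point of $P_0$ extends to $P(b)$. Among its extensions, $g_1+g_2$ has minimum $G$, attained only once. Set
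$$a^tz=x_1,\qquad c^tz=C-\gamma x_1+\mu(g_1+g_2),$$
$$h(s)=\min\{c^tz: z\in P(b),\ x_1=s\},\qquad \psi(s)=h(s)-s^2.$$
The function $h$ is convex on $[0,\ell]$.

**LEMMA 4.2.** *The minimum defining $h(s)$ is attained at a unique point, which extends $z(s)$. With $g(s)=G(z(s))$, on an edge $[s',s'']$ we have*
$$\psi(s)=(s-s')(s''-s)-\gamma s+\mu g(s). \tag{4.7}$$
*All slopes of $\mu g$ have modulus at most $1/2$, and all slopes of $h$ are at most $2\ell-5/2$.*

**PROOF.** Let $z\in P_0$ with $x_1=s$, and put $e=C(z)-\chi(s)$. Lemma 4.1 gives $\mu|G(z)-g(s)|\le e/2$. Therefore
$$C(z)+\mu G(z)\ge\chi(s)+\mu g(s)+e/2.$$
By the same lemma, $e>0$ unless $z=z(s)$. This proves uniqueness and (4.7). By (4.3), $\mu|g'|\le16(d+1)\Lambda\mu\le1/2$. Finally,
$$h'=s'+s''-\gamma+\mu g'\le(2\ell-1)-2+\tfrac12. \qquad\square$$

**LEMMA 4.3.** *Let $b\in[0,\bar b]$ be an integer. The program (2.2) on $P(b)$ has exactly $2\sigma(b)$ stationary points with $x_1<\ell$. Each has $x_1<\ell-4$ and satisfies the hypotheses of Lemma 2.3. Half of them have support of cardinality $r$.*

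**PROOF.** A point with $x_1=\theta$ is stationary exactly when it attains $h(\theta)$ and $\theta$ minimizes $h(s)-2\theta s$. For $\theta<\ell$, convexity turns the latter condition into
$$\psi'_-(\theta)\le0\le\psi'_+(\theta), \tag{4.8}$$
where the first inequality is omitted at $0$.

On a short edge, Lemma 4.2 gives $\psi'\le1-2+\frac12<0$. On a long edge,
$$\psi'(s)=-2(s-s')-\mu/4+\mu g'(s). \tag{4.9}$$
Throughout a long edge, every $x_j$ is at distance at least $1$ from the multiples of $6$. So each of the first $d$ blocks uses a fixed pair of indices, both with weight at least $1/\ell$.

If one of these indices has the form $3\nu-1$, then $u\ge\Lambda/\ell-b\ge1$, and $g=0$ on the edge. Otherwise the pairs are $\{3\nu_j-3,3\nu_j-2\}$, and $u=\sum_jb_{j\nu_j}-b$ is a constant integer. By (4.5), $g$ is constant unless this integer is zero. In that case $g=\beta$, which has slope $1/2$ on the first long edge of the period and $-1/2$ on the second.

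Thus there are exactly $\sigma(b)$ edges on which
$$\psi'(s)=\mu/4-2(s-s').$$
Each is preceded by a short edge. On all other edges, the one-sided derivatives of $\psi$ are negative. The solutions of (4.8) are therefore $\theta=s'$ and $\theta=s'+\mu/8$ on these $\sigma(b)$ edges. Here $s'\le\ell-5$.

By Lemma 4.2, $a^t$ is injective on the optimal face of any LP$(\theta)$. At $\theta=s'$, both inequalities in (4.8) are strict, so this face is a point. Its support consists of two variables in each of the first $d$ blocks, one in the last block, and $g_1,f_2,f_3$. That makes $r$ variables.

At $\theta=s'+\mu/8$, the function $h(s)-2\theta s$ is constant along the edge. The optimal face is then a segment with the stationary point in its relative interior. The last block has one more positive variable, so the support has $r+1$ elements. □

It remains to remove the stationary point at the right end. Add a variable $z_0\ge0$ and replace the equations by
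$$W_1z-z_0\,p(0)=p(b). \tag{4.10}$$
Let $v(\theta,b)$ be the optimal value of LP$(\theta)$ on $P(b)$, and put $\theta_0=\ell-1$. Give $z_0$ the coefficients
$$a_0=1,\qquad c_0=2\theta_0-v(\theta_0,0).$$
The number $c_0$ is computable in polynomial time by linear programming.

**LEMMA 4.4.** *For each integer $b\in[0,\bar b]$, the enlarged program is admissible and has exactly $2\sigma(b)$ stationary points.*

**PROOF.** For $z,z_0\ge0$, equation (4.10) says that $z/(1+z_0)\in P(b/(1+z_0))$. With $z_0$ fixed, the enlarged LP$(\theta)$ therefore has value
$$\omega(z_0)=(1+z_0)\,v\Big(\theta,\frac b{1+z_0}\Big)+(c_0-2\theta)z_0.$$
The function $G$ is $6$-Lipschitz in $b$, so $v$ is $6\mu$-Lipschitz in $b$. Since $6\mu\bar b\le1/100$, we get
$$|\omega(z_0)-\omega(0)-z_0E(\theta)|\le z_0/50,\qquad E(\theta)=v(\theta,0)+c_0-2\theta.$$
Here $E(\theta_0)=0$. Also $E$ decreases at rate at least $2$, because $x_1\ge0$. There are three cases.

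*Case* (i): $\theta\ge\theta_0+1/10$. Then LP$(\theta)$ is unbounded, and no stationary point has this value of $\theta$.

*Case* (ii): $|\theta-\theta_0|<1/10$. Then $2\theta$ exceeds every slope of $h$, for every real target in $[0,\bar b]$. Any optimal solution thus has $a^tz+a_0z_0=(1+z_0)\ell+z_0>\theta$. Again there is no stationary point.

*Case* (iii): $\theta\le\theta_0-1/10$. Then every optimal solution has $z_0=0$, and the optimal face is the same as on $P(b)$. Lemmas 4.3 and 2.3 give exactly $2\sigma(b)$ stationary points, all regular.

We finish by checking (i)–(iii) of Definition 3.1. There are $n=3dN+11\ge r+2$ variables. Consider a vanishing linear combination of the rows of $W_1$. The columns of $f_3,f_1,f_2$ show that the three rows in (4.6) have coefficient zero. For $j=1,\dots,d$ in turn, the columns of $z_{j0},z_{j1}$ show the same for the two equations with index $j$ in (4.1). Only one nonzero row remains, so the rank is $r$.

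To obtain a strictly positive point of $P_0$, take uniform weights in the last block and work downward, spreading the odd and even masses uniformly. By the slack in (4.6), this extends to a strictly positive $z\in P(0)$. Then $\rho=(z,1)$ proves (ii).

Finally, $P(0)$ is nonempty and bounded. A nonzero nonnegative solution of $W_1z=z_0p(0)$ must therefore have $z_0>0$. This proves (iii). □

Only $p$ depends on $b$, and it does so affinely. Applying Theorem 3.1 with one size bound for all integers $b\in[0,\bar b]$ gives our main result.

**THEOREM 4.1.** *Given the lists and $\bar b$ in binary, one can compute in polynomial time a symmetric rational matrix $A$ of order $n=3dN+11$ and rational vectors $q^0,q^1$ such that*
$$m(q^0+bq^1)=2\sigma(b)\qquad(b=0,1,\dots,\bar b).$$
*The matrix may be required to be* (a) *a $P$-matrix of exact order $2d+5$,* (b) *an $N$-matrix of exact order $2d+5$, or* (c) *a $P$-matrix of exact order $n-(2d+4)$.*

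The first consequence needs no complexity hypothesis.

**COROLLARY 4.1.** *Let $k=2d+5$ and $n=3dN+11$, with $d,N\ge1$. There are symmetric $P$-matrices and $N$-matrices of order $n$ and exact order $k$ for which $D(A)$ is not a union of fewer than $N^d$ convex sets. For fixed $k$, this number is $\Omega(n^{(k-5)/2})$.*

**PROOF.** Take $b_{j\nu}=2(\nu-1)N^{j-1}$ and $\bar b=2N^d-2$. For integers $0\le b\le\bar b$, the point $q^0+bq^1$ lies in $D(A)$ exactly when $b$ is even. A convex subset of $D(A)$ contains at most one of these $N^d$ points. □

For the running-time bounds we use two standard hypotheses.

- The *exponential time hypothesis* (ETH) implies that, for some $\delta>0$, satisfiability of 3-CNF formulas cannot be decided in time $O(2^{\delta S})$. Here $S$ is the number of variables plus clauses (Impagliazzo, Paturi and Zane 2001).
- The *$d$-SUM hypothesis* says that for no $d\ge3$ and $\delta>0$ can $\sigma(b)>0$ be decided in time $O(N^{\lceil d/2\rceil-\delta})$, for numbers of $O(d\log N)$ bits (see Abboud and Lewi 2013).

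**COROLLARY 4.2.** *Consider instances LCP$(q,A)$ of size $L$ in which $A$ is a symmetric $P$-matrix of exact order $k$.*

(i) *With $k$ part of the input, deciding solvability is NP-hard and computing $m(q)$ is #P-hard.*

(ii) *Deciding solvability is W[1]-hard with parameter $k$.*

(iii) *Under ETH, solvability cannot be decided in time $f(k)L^{o(k)}$ for any function $f$.*

(iv) *Under the $d$-SUM hypothesis, it cannot be decided in time $f(k)n^{\alpha k}\operatorname{poly}(L)$ for any constant $\alpha<1/4$.*

*All four statements also hold for symmetric $N$-matrices of exact order $k$. For $P$-matrices,* (ii)–(iv) *also hold with $n-k$ in place of $k$.*

**PROOF.** (i) A subset sum instance is the case $N=2$ with $b_{j1}=0$. The usual reduction from 3-SAT to subset sum preserves the number of solutions and produces $O(S)$ numbers of $O(S)$ bits (Cormen, Leiserson, Rivest and Stein 2009, §34.5.5). Now apply Theorem 4.1.

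(ii) Finding a clique on $l$ vertices is W[1]-hard (Downey and Fellows 1995). We recall the standard encoding by sums. Number the vertices $1,\dots,K$, and write integers in base $2K+1$, with one digit for each ordered pair of distinct $i,j\in[l]$.

For each $i$, form a list in which vertex $x$ puts $x$ in all digits $(i,j)$. For each $i<j$, form a list in which an ordered edge $(x,x')$ puts $K-x$ in digit $(i,j)$ and $K-x'$ in digit $(j,i)$. Equalize the list lengths by repetition, and let every digit of $b$ be $K$. There are no carries, so $\sigma(b)>0$ exactly when the clique exists. The number of lists depends only on $l$.

(iii) We use the grouping argument of Pătraşcu and Williams (2010). Split the numbers from (i) into $d$ nearly equal groups and list all subset sums of each group. Then $N=2^{O(S/d)}$. For fixed $d$, Theorem 4.1 produces an instance in time $2^{O(S/d)}\operatorname{poly}(S)$, with an absolute constant in the exponent. The supposed algorithm would decide satisfiability in time $O(2^{\delta_dS})$, where $\delta_d\to0$ as $d\to\infty$. This contradicts ETH.

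(iv) For fixed $d$, the supposed algorithm would decide $\sigma(b)>0$ in time $O(N^{\alpha(2d+5)+C_0})$, with $C_0$ independent of $d$. For large $d$ the exponent is less than $d/2-1$.

The last assertions follow by using cases (b) and (c) of Theorem 4.1. □

**REMARK 4.1.** In case (c), $A$ has exactly one negative eigenvalue. The $\sigma(b)$ solutions with support $J$ of cardinality $r$ have $w+z>0$ and $A_{JJ}$ positive definite. They are therefore strict local minimizers of $q^tz+\frac12z^tAz$ on $R^n_+$. If $\sigma(b)=0$, there is no stationary point. Hence deciding whether a quadratic function with one negative eigenvalue has a local minimizer on the orthant is NP-hard.

## 5. Algorithms and concluding remarks

We first show that Corollaries 4.1 and 4.2(iii) are sharp up to a constant factor in the exponent. Symmetry is not assumed in this section.

**THEOREM 5.1.** *Let LCP$(q,A)$ be a rational instance of size $L$, where $A$ has exact order $k$ and is of either type. Put $\kappa=\min(k,n-k)$. In time $(n+1)^\kappa\operatorname{poly}(L)$ one can compute $\deg A$ and decide solvability. If $\deg A=0$, then $D(A)$ is a union of at most $(n+1)^\kappa$ complementary cones, and a solution, if one exists, can be found in the same time.*

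**PROOF.** If $k\le n-k$, let $\mathcal F$ consist of the sets $J$ for which $\det A_{JJ}$ has the sign of $\det A$. Otherwise let it consist of those with the opposite sign. By Definition 1.1, $\mathcal F$ can be listed directly and has at most $(n+1)^\kappa$ members.

Consider $q(\epsilon)=(\epsilon^n,\dots,\epsilon^2,\epsilon)^t$. Its coordinates in any complementary basis are nonzero polynomials in $\epsilon$. So it is nondegenerate for small $\epsilon>0$, and the lowest nonzero coefficients decide in polynomial time whether it lies in a given $C_J$.

Suppose that it does, that $J\ne\emptyset$, and that $j=\max J$. Divide $-(A_{JJ})^{-1}q(\epsilon)_J\ge0$ by $q_j(\epsilon)$ and let $\epsilon\to0$. This gives
$$\big((A_{JJ})^{-1}\big)_{\cdot j}\le0. \tag{5.1}$$
By (2.1), the minors indexed by $J$ and $J\setminus\{j\}$ have opposite signs. One of these two sets is therefore in $\mathcal F$. At most $1+(n+1)|\mathcal F|$ cones need to be tested, and Theorem 2.1 gives the degree.

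If the degree is nonzero, every $q$ is solvable. If it is zero, every nondegenerate point of $D(A)$ lies in cones of both signs. Such points are dense in $D(A)$, so
$$D(A)=\bigcup_{J\in\mathcal F}C_J.$$
Testing these cones decides solvability and finds a solution. □

Mohan, Parthasarathy and Sridhar (1994, §5) proposed classifying matrices of exact order $k$ by their principal submatrices of exact order 1. For $P$-matrices this takes the following form.

**DEFINITION 5.1.** A $P$-matrix of exact order $k<n$ is of the *first category* if $(A_{JJ})^{-1}$ has a positive entry for every $J$ with $|J|=n-k+1$. It is of the *second category* if none of these inverses has a positive entry, and of the *third category* otherwise.

By (2.1), all nonempty principal minors of such an inverse $Y$ are negative. Hence $SYS<0$ for some diagonal matrix $S$ with entries $\pm1$. This is Lemma 2.1 of their paper for order at least 3, and it is immediate for order 2. In particular, one nonpositive column forces $Y<0$.

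Part (i) below was stated there without proof. Part (ii) extends to every $k<n$ the solvability test that their Theorem 5.4 provides for $P$-matrices of exact order 2.

**THEOREM 5.2.** *Let $A$ be a $P$-matrix of exact order $k<n$.*

(i) *If $A$ is of the first category, it is a $Q$-matrix.*

(ii) *If $A$ is of the second category, LCP$(q,A)$ is solvable whenever it is feasible.*

*In both cases solvability is decidable in polynomial time for rational data.*

**PROOF.** (i) By the preceding proof, a nonempty $J$ with $q(\epsilon)\in C_J$ for small $\epsilon$ has $|J|=n-k+1$ and satisfies (5.1). This forces $(A_{JJ})^{-1}<0$, which is excluded. Hence $\deg A=1$.

(ii) We first show that if $|E|=n-k+2$, then $H=(A_{EE})^{-1}$ has negative off-diagonal entries. By (2.1), its diagonal is positive and its principal minors of orders 2 and 3 are negative. Take distinct $i,j,l\in E$. The $(i,j)$ entry of the inverse of the submatrix of $A$ indexed by $E\setminus\{l\}$ is
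$$h_{ij}-h_{il}h_{lj}/h_{ll}<0.$$
Let $H'$ be the principal submatrix of $H$ on $\{i,j,l\}$, and let $Y$ be its adjugate. Then $Y$ has negative diagonal entries and positive off-diagonal entries $y_{ij}=h_{il}h_{lj}-h_{ij}h_{ll}$. The adjugate of $Y$ is $(\det H')H'$, so
$$(\det H')\,h_{ij}=y_{il}y_{lj}-y_{ij}y_{ll}>0.$$
Thus $h_{ij}<0$.

Let $F$ be the convex cone of feasible vectors $q$, and suppose that $D(A)\ne F$. Then $\operatorname{int}F\setminus D(A)$ is nonempty and open. Join a point of this set to a positive vector by a segment that avoids all subspaces spanned by $n-2$ columns of $[I:-A]$. Let $q^*$ be the first point of $D(A)$ on the segment. It lies in $\operatorname{int}F$ and on the boundary of $D(A)$.

By the choice of the segment, $q^*$ is in the relative interior of the common facet of two cones $C_K$ and $C_J$, where $J=K\cup\{j\}$ and $j\notin K$. Lemma 2.1 shows that the two minors have opposite signs. So $|J|=n-k+1$.

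Let $y^t$ be the negative of row $j$ of $(A_{JJ})^{-1}$, extended by zeros. Then $y\ge0$, $y\ne0$ and $y^tq^*=0$. Also $y^tA_{\cdot K}=0$ and $y^tA_{\cdot j}=-1$. For $l\notin J$, take $E=J\cup\{l\}$ above. The identity $A_{JJ}H_{Jl}+A_{Jl}h_{ll}=0$ gives
$$y^tA_{\cdot l}=h_{jl}/h_{ll}<0.$$
Hence $y^tA\le0$, and $y^tq\ge0$ on all of $F$. This contradicts $q^*\in\operatorname{int}F$. Feasibility is a linear programming problem, which gives the last assertion. □

For $P$-matrices, the difficulty of deciding solvability is therefore confined to the third category. Several questions remain.

- Under the $d$-SUM hypothesis, the best coefficient of $k$ in the exponent lies between $1/4$ and $1$. We have not determined it.
- Our reduction uses numbers with polynomially many bits, so it does not prove strong NP-hardness.
- When the degree is nonzero, Theorem 5.1 shows that a solution exists but need not find one.
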